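# Imitation Learning by Closing Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning can be reduced to a single reinforcement learning problem whose reward penalizes the squared distance to the nearest demonstration. We analyze this reward in continuous environments with noiseless dynamics, where its infinite-data limit can be useless. For a class of mixing experts, which includes chaotic and stochastic ones, a trajectory of length $N$ recovers the expert's value for any fixed Lipschitz reward to within $O(N^{-1/2})$, in every dimension $d$. The cause is the birthday paradox: the cheapest way to stay near the data is to replay very long pieces of it. We also determine, up to logarithms, how accurate the solver must be. A suboptimality of $N^{-\beta}$ permits an error of $N^{-(d\beta-2)/(2d+4)}$ for $2/d<\beta<1+4/d$. Finally, we show that the reduction can fail when the trajectory is replaced by independent samples.

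## 1 Introduction

A simple way to imitate an expert is to reward the learner for staying close to the demonstrations and then call a reinforcement learning (RL) solver once (Wang et al., 2019). Ciosek (2022) justified this reduction, called ILR, for deterministic experts in finite MDPs, with the indicator of the dataset as the reward. The experiments in that paper use a continuous relaxation instead: one minus the squared distance to the dataset. The paper notes that its guarantee does not cover the relaxation.

When the dynamics are noiseless, as in many physics simulators, there is reason to doubt that any guarantee exists. As data accumulates, the distance to the dataset converges to the distance to the expert's support. For a chaotic expert, every periodic orbit in the support is optimal for this limiting reward. For a linear-Gaussian expert, the limiting reward is constant. No argument based on estimating the support can succeed in these cases.

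The solver, however, never sees the limit. It sees a reward with $N$ peaks, and it has to keep moving after the demonstration ends. We ask which behavior this finite reward selects.

**Contributions** In Sections 3 and 4, we show that it selects the expert's behavior, at the rate $N^{-1/2}$. The expert need not be deterministic, continuous or Markov. We then bound the imitation error of every policy in terms of its intrinsic reward. This bound is tight up to logarithms for each expert in our class and each nondegenerate reward. In Section 6, we verify the assumptions on examples, and we exhibit a deterministic expert that ILR imitates from consecutive samples but not from independent ones.

## 2 Preliminaries

**Environment** The state space $S$ and the action space $A$ are complete separable metric spaces. We write $\operatorname{dist}$ for their metrics and for the $\ell_2$ product metric on $S\times A$. The dynamics are a map $T:S\times A\to S$. A *trajectory* is a sequence $y_t\in S\times A$ in which the state of $y_{t+1}$ is $T(y_t)$. A *run* is an infinite trajectory starting from a fixed initial state. Every policy generates runs, even if it is randomized or depends on history.

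**Expert Dataset** The expert generates a stationary process $z_i=(s_i,a_i)$, $i\in\mathbb Z$, with $s_{i+1}=T(z_i)$. The laws of $z_0$ and $s_0$ are $\rho^E$ and $\rho^E_S$. The dataset is $D=\{z_1,\dots,z_N\}$.

**Imitation Error** Fix a $1$-Lipschitz extrinsic reward $R:S\times A\to[0,1]$, unknown to the learner. Put $g=R-\mathbb E_{\rho^E}[R]$. The error of a run is
$$\operatorname{err}(y)=\limsup_{n\to\infty}\Big|\frac1n\sum_{t=1}^n g(y_t)\Big|.$$

**Loops** A *simple loop* is a periodic trajectory with no repeated state within a period. The following fact is proved in Appendix A.

**Lemma 1.** *Suppose a periodic trajectory can be reached from the initial state. The state-action pairs of one period can be partitioned into simple loops, and each of these loops is eventually followed by the run of some stationary deterministic policy.*

**Conventions** We write $L=\log N$ and take $N$ large. "With high probability" means with probability tending to one as $N\to\infty$. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

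## 3 Imitation Learning by Closing Loops

**Algorithm** We study the continuous version of ILR without modification. It calls an RL solver on the reward
$$R_{\rm int}(z)=1-\min_{z'\in D}\operatorname{dist}(z,z')^2 .$$
The *loss* of a run is
$$\kappa(y)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\big(1-R_{\rm int}(y_t)\big).$$
Let $\kappa^*$ be the infimum of the loss over stationary deterministic policies. A run is *$\epsilon$-optimal* if $\kappa(y)\le\kappa^*+\epsilon$. This definition also covers solvers that optimize over larger classes of policies.

**Assumptions** We assume the following for some $K\ge1$ and $d>0$. The first assumption says that small gaps in a loop can be closed cheaply.

**Assumption 1.** *The map $T$ is $K$-Lipschitz. Let $(w_t)_{t\in\mathbb Z/n\mathbb Z}$ be points in the support of $\rho^E$, and let $v_t$ be the distance from $T(w_t)$ to the state of $w_{t+1}$. If all $v_t\le1/K$, then there is an $n$-periodic trajectory $y$, reachable from the initial state, with $\sum_t\operatorname{dist}(y_t,w_t)^2\le K\sum_t v_t^2$.*

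The second is a standard form of weak dependence (see Wu, 2005). Unlike mixing in total variation, it can hold when both the expert and the environment are deterministic.

**Assumption 2.** *There are i.i.d. variables $\xi_i$ and measurable maps $F,F_0,F_1,\dots$ such that $z_i=F((\xi_{i+j})_{j\in\mathbb Z})$ and $\mathbb E\operatorname{dist}(z_0,F_h(\xi_{-h},\dots,\xi_h))\le Ke^{-h/K}$ for all $h\ge0$.*

The third says that the expert's states fill $d$ dimensions, and that independent pieces of its behavior rarely form a loop.

**Assumption 3.** *For all $0<r\le1$:*

*(a) Every ball of radius $r$ has $\rho^E_S$-mass at most $Kr^d$.*

*(b) Some set of $\rho^E_S$-mass at least $1/2$ can be partitioned into at most $Kr^{-d}$ measurable cells of diameter at most $r$.*

*(c) For any $k\ge1$, any $n_1,\dots,n_k\ge1$ and independent copies $s^1,\dots,s^k$ of the expert's state process, with $s^{k+1}=s^1$,*
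$$P\big(\operatorname{dist}(s^t_{n_t},s^{t+1}_0)\le r\text{ for all }t\le k\big)\le(Kr^d)^k .$$

Section 6 checks these assumptions for chaotic, linear-Gaussian and nonlinear stochastic experts.

**Guarantee for an Accurate Solver**

**Proposition 1.** *Under Assumptions 1–3, for every $\delta>0$ there is $C_\delta$ such that, for all large $N$, with probability at least $1-\delta$, every $N^{-1-4/d}$-optimal run satisfies*
$$\operatorname{err}(y)\le C_\delta N^{-1/2}.$$

No method has a better worst-case rate over this class (Section 6). The proposition covers stochastic experts, although the solver may return a deterministic policy. This is compatible with the obstruction that Ciosek (2022) describes for finite MDPs, because in a continuous space a deterministic policy can take different actions at nearly equal states.

**Guarantee for Any Solver** The next result is a continuous counterpart of Lemma 7 of Ciosek (2022), in which intrinsic reward certifies extrinsic reward. Put $\gamma=d/(2d+4)$.

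**Proposition 2.** *Under Assumptions 1–3, with high probability, $\kappa^*\le L^CN^{-1-4/d}$ and all runs simultaneously satisfy*
$$\operatorname{err}(y)\le L^C\Big(\big(\kappa(y)N^{2/d}\big)^{\gamma}+N^{-1/2}\Big).\tag{1}$$

For the converse, let $\sigma^2=\lim_n\frac1n\operatorname{Var}\sum_{i=1}^n g(z_i)$. The limit exists by Lemma 2 below.

**Proposition 3.** *Under Assumptions 1–3, suppose that $\sigma>0$ and fix $2/d<\beta<1+4/d$. With high probability, some stationary deterministic policy has*
$$\kappa\le N^{-\beta}\qquad\text{and}\qquad\operatorname{err}\ge L^{-C}N^{-(d\beta-2)/(2d+4)}.$$

For $\sigma>0$, the three propositions give the following orders in probability.

| Solver accuracy $\epsilon=N^{-\beta}$ | Largest error of an $\epsilon$-optimal policy |
|---|---|
| $\beta\le2/d$ | $N^{-o(1)}$ |
| $2/d<\beta<1+4/d$ | $N^{-(d\beta-2)/(2d+4)}$, up to logarithms |
| $\beta\ge1+4/d$ | $O(N^{-1/2})$ |

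**Independent Samples** In the finite theory, dependence between demonstrations is a cost, paid through the mixing time. Here the reduction relies on that dependence.

**Proposition 4.** *For every $\delta\in(0,1)$ there are an environment and a deterministic Lipschitz expert satisfying Assumptions 1–3 with $d=1$, and a reward $R$, with the following property. If $D$ consists of $N$ independent samples from $\rho^E$, then for all large $N$, with probability at least $1-\delta$, every $N^{-3}$-optimal run has error at least $2/5$.*

## 4 Proof

**Structure of Results** Section 4.1 approximates the expert by a process with finite-range dependence. Section 4.2 describes any run as a replay of the demonstration interrupted by jumps, and bounds the error by the rate of jumps. Section 4.3 finds a long loop that costs about as much as the cheapest single jump. Section 4.4 shows that small jumps cannot be made often. Section 4.5 derives Propositions 1 and 2, and Section 4.6 proves Proposition 3. Proposition 4 is proved in Section 6.

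### 4.1 Distant Parts of the Demonstration are Almost Independent

Let $\zeta=N^{-1-3/d}$. By Assumption 2 and Markov's inequality, we can choose $h=O(L)$ so that
$$\tilde z_i=(\tilde s_i,\tilde a_i)=F_h(\xi_{i-h},\dots,\xi_{i+h})\quad\text{satisfies}\quad P(\operatorname{dist}(z_i,\tilde z_i)>\zeta)\le N^{-10}.$$
Let $\mathcal G$ be the event that $\operatorname{dist}(z_i,\tilde z_i)\le\zeta$ for $1\le i\le N+1$. It holds with high probability.

Every radius $r$ used below is at least $N^{-3/d}$, so $\zeta\le r/N$. For such $r$, any $x\in S$ and any $i\ne j$, Assumption 3(a) and Assumption 3(c) with $k=1$ give
$$P(\operatorname{dist}(\tilde s_i,x)\le r)\le Cr^d,\qquad P(\operatorname{dist}(\tilde s_i,\tilde s_j)\le r)\le Cr^d.\tag{2}$$

Put $m=2h$. The *window* of an interval of indices $[a,b]$ is $(\xi_{a-h},\dots,\xi_{b+h})$. Intervals that are pairwise more than $m$ apart have disjoint windows. Extending each of these windows to a two-sided sequence with fresh variables produces independent copies of the expert process.

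In particular, given indices in $[1,N]$ that are pairwise more than $m$ apart, we obtain i.i.d. samples from $\rho^E_S$, one for each index. We call them *proxies*. With high probability, each of the corresponding states $s_i$ is within $2\zeta$ of its proxy.

Finally, let $\tilde g_i=R(\tilde z_i)-\mathbb E R(\tilde z_i)$. On $\mathcal G$,
$$|g(z_i)-\tilde g_i|\le2\zeta+N^{-10}\le3/N\qquad(1\le i\le N).\tag{3}$$
We need two standard estimates, proved in Appendix A.

**Lemma 2.** *(a) The limit $\sigma^2$ exists, and $\big\|\max_{j\le n}|\sum_{i=1}^j g(z_i)|\big\|_{4}\le C\sqrt n$ for all $n$.*

*(b) With high probability, $|\sum_{i\in I}g(z_i)|\le CL\sqrt{|I|}$ for every interval $I\subseteq[1,N]$.*

### 4.2 Rare Jumps Lead to Low Error

Given a run $y$, let $i_t$ be the index of a data point nearest to $y_t$, and let $e_t=\operatorname{dist}(y_t,z_{i_t})$. We call $(i_t)$ the *itinerary*. It *jumps* at time $t$ if $i_{t+1}\ne i_t+1$. The jump has *source* $i_t+1$, *target* $i_{t+1}$ and *size* $\operatorname{dist}(s_{i_t+1},s_{i_{t+1}})$. Let $q(y)$ be the upper limit of the number of jumps per step.

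**Lemma 3.** *For every run and every $r>0$, jumps of size at least $r$ have upper rate at most $(K+1)^2\kappa/r^2$. With $H=\max_I|\sum_{i\in I}g(z_i)|$, where $I$ ranges over intervals in $[1,N]$,*
$$\operatorname{err}\le\sqrt\kappa+Hq.\tag{4}$$
*On the event of Lemma 2(b), we also have*
$$\operatorname{err}\le\sqrt\kappa+CL\sqrt q.\tag{5}$$

*Proof.* We have $s_{i_t+1}=T(z_{i_t})$, and the state of $y_{t+1}$ is $T(y_t)$. So a jump at time $t$ has size at most $Ke_t+e_{t+1}$. The squared sizes of the jumps before time $n$ therefore sum to at most $(K+1)^2\sum_{t\le n}e_t^2$. This gives the first claim.

Replacing $g(y_t)$ by $g(z_{i_t})$ changes the average over $n$ steps by at most $(\frac1n\sum_{t\le n}e_t^2)^{1/2}$. If these steps contain $j$ jumps, the itinerary is a concatenation of $j+1$ intervals of total length $n$. Hence $|\sum_{t\le n}g(z_{i_t})|\le(j+1)H$. On the event of Lemma 2(b), Cauchy–Schwarz also bounds this sum by $CL\sqrt{(j+1)n}$. Divide by $n$ and take upper limits. ∎

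### 4.3 The Closest Return Closes a Long Loop

Let $\Delta=\min_{1\le i<j\le N+1}\operatorname{dist}(s_i,s_j)$. Every jump has size at least $\Delta$. Put $r_0=(L^3/N^2)^{1/d}$.

**Lemma 4.** *For every $\delta>0$ there is $\theta>0$ such that, for all large $N$, with probability at least $1-\delta$,*
$$\theta N^{-2/d}\le\Delta\le2r_0\qquad\text{and}\qquad\kappa^*\le\frac{4K\Delta^2}{\theta N}.$$

*Proof.* Assumption 3(c) with $k=1$ and a union bound give $P(\Delta<\theta N^{-2/d})\le K\theta^d$.

For the upper bound on $\Delta$, take proxies for $n=\lfloor N/(m+1)\rfloor$ indices spaced $m+1$ apart. Assumption 3(b) supplies $Q\le KN^2/L^3$ cells of diameter at most $r_0$. With high probability, at least $n/4$ proxies fall in these cells. The probability that $n'$ i.i.d. draws from $Q$ cells are all distinct is largest for the uniform law, and so is at most $\exp(-n'(n'-1)/(2Q))$. Since $n^2/Q\ge cL$, two proxies share a cell with high probability. Thus $\Delta\le r_0+4\zeta\le2r_0$ with high probability.

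We next locate a nearly closest pair. Let $\tilde\Delta$ be the analogue of $\Delta$ for the states $\tilde s_i$. With high probability, $\tilde\Delta\le3r_0$. Divide $[1,N+1]$ into blocks of length $\lceil L^5\rceil$, separated by gaps of length $m$, and discard an incomplete final block. Only $O(N^2/L^4)$ pairs of indices fail to lie in two different blocks. By (2), the probability that one of these pairs has $\operatorname{dist}(\tilde s_i,\tilde s_j)\le3r_0$ is $O(1/L)$. So, with high probability, $\tilde\Delta$ equals the smallest distance between states in different blocks.

The blocks of the process $\tilde s$ are i.i.d. If ties are broken uniformly at random, the pair of blocks attaining this smallest distance is uniform among all pairs of blocks. These two blocks are less than $\theta N$ steps apart with probability at most $2\theta+o(1)$.

Outside an event of probability $K\theta^d+2\theta+o(1)$, we have therefore found $i<j$ with
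$$j-i\ge\theta N,\qquad\operatorname{dist}(s_i,s_j)\le\Delta+4\zeta\le2\Delta.$$
Apply Assumption 1 to the cyclic sequence $z_i,\dots,z_{j-1}$, whose only gap is $\operatorname{dist}(s_j,s_i)$. We obtain a reachable periodic trajectory with average loss at most $4K\Delta^2/(\theta N)$. By Lemma 1, some stationary deterministic policy does at least as well. It remains to choose $\theta$ small. ∎

### 4.4 Small Jumps Cannot be Frequent

An inaccurate solver can afford jumps much larger than $\Delta$, of which there are many. To control them, let $\Gamma_r$ be the directed graph on $\{1,\dots,N\}$ with an edge $i\to j$ whenever $\operatorname{dist}(s_{i+1},s_j)\le r$. As before, an edge is a jump if $j\ne i+1$.

**Lemma 5.** *There is $J=O(L^2)$ such that the following holds with high probability. For every power of two $\Lambda\in[L^4,N]$, with $r=(N\Lambda L^2)^{-1/d}$, every walk $i_1\to\dots\to i_n$ in $\Gamma_r$ with $n\le\Lambda$ has at most $J$ jumps.*

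*Proof.* Fix $\Lambda$. We first rule out two configurations, and then argue deterministically.

*Step 1: separated circuits.* A *segment* is an interval $[a,b]$ with $1\le a<b\le N+1$. Its length is $b-a$. A *circuit* is a cyclic list of $k\ge1$ segments $[a_t,b_t]$ with $\operatorname{dist}(s_{b_t},s_{a_{t+1}})\le r$ for all $t$. It is *separated* if its segments are pairwise more than $m$ apart. We bound the probability that there is a separated circuit whose segments all have length at most $2\Lambda$.

Call $[a,b]$ *reliable* if, conditionally on its window, both $\operatorname{dist}(z_a,\tilde z_a)\le\zeta$ and $\operatorname{dist}(z_b,\tilde z_b)\le\zeta$ hold with probability at least $1/2$. By Markov's inequality, a segment is unreliable with probability at most $4N^{-10}$. Let $\mathcal G'$ be the event that $\mathcal G$ holds and all segments are reliable. It has high probability and does not depend on $\Lambda$.

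Fix a separated list of $k$ segments. Let $E$ be the event that they are all reliable and that $\operatorname{dist}(\tilde s_{b_t},\tilde s_{a_{t+1}})\le r+2\zeta$ for all $t$. This event depends only on the $k$ windows. It occurs if $\mathcal G'$ holds and the list is a circuit.

Extend the windows to $k$ independent copies of the expert process. Given $E$, with probability at least $2^{-k}$, the endpoints in these copies close up with all gaps at most $r+4\zeta\le2r$. Assumption 3(c) therefore gives $P(E)\le(2K(2r)^d)^k$. There are at most $(2N\Lambda)^k$ lists. Hence the probability that $\mathcal G'$ holds and such a circuit exists is at most
$$\sum_{k\ge1}(CN\Lambda r^d)^k=O(L^{-2}).$$

*Step 2: long chains.* A *link* is a pair of indices $\{i,j\}\subseteq[1,N+1]$ with $|i-j|>m$ and $\operatorname{dist}(s_i,s_j)\le r$. A *chain* is a sequence of links in which every link after the first has

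1. an endpoint within $2\Lambda$ of an endpoint of an earlier link, and
2. an endpoint, possibly the same one, more than $m$ away from all endpoints of earlier links.

Let $k_0=\lceil L\rceil$. By condition 1, there are at most $(N+1)^2(Ck_0\Lambda N)^{k_0-1}$ choices of indices for a chain of $k_0$ links. Fix one choice. On $\mathcal G$, each link requires $\operatorname{dist}(\tilde s_i,\tilde s_j)\le2r$. The value of $\tilde s$ at the endpoint from condition 2 is independent of the collection of its values at the other endpoint and at all earlier endpoints. By (2), all $k_0$ requirements hold with probability at most $(Cr^d)^{k_0}$. Hence the probability that $\mathcal G$ holds and a chain of $k_0$ links exists is at most
$$CN(C/L)^{k_0-1}\le1/N.$$

There are $O(L)$ values of $\Lambda$. So, with high probability, neither configuration occurs for any of them, and we assume this from now on. The case $k=1$ of Step 1 shows that distinct indices with $\operatorname{dist}(s_i,s_j)\le r$ satisfy $|i-j|>2\Lambda>m$. Thus the source and target of every jump in $\Gamma_r$ form a link.

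*Step 3: paths have few jumps.* Consider a path in $\Gamma_r$ with at most $\Lambda$ vertices, all distinct. Scan its jumps in order. Select a jump if one of its two endpoints (source or target) is more than $m$ away from all endpoints selected so far.

Once a jump has been scanned, both of its endpoints are within $m$ of selected endpoints. The source of the next jump is within $\Lambda$ of the previous target, and so within $2\Lambda$ of a selected endpoint. The selected jumps therefore form a chain, and there are fewer than $k_0$ of them.

The sources of all the jumps are distinct, and each is within $m$ of a selected endpoint. So the path has at most $J=2k_0(2m+1)$ jumps.

*Step 4: there are no short cycles.* Suppose that $\Gamma_r$ has a simple directed cycle with at most $\Lambda$ vertices. It has at least one jump, and by Step 3 at most $J+1$. Cut it at its jumps, and associate the segment $[a,b]$ with each stretch $a\to a+1\to\dots\to b-1$. This gives a circuit.

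Define the *weight* of a circuit as its total length plus $m$ times its number of segments. Our circuit has weight at most $\Lambda+m(J+1)\le2\Lambda$. Among all circuits of weight at most $2\Lambda$, take one with the fewest segments.

Suppose that its segments at positions $u\ne v$ are within $m$ of each other, labeled so that $a_u\le a_v$. Then $a_v\le b_u+m$, and $[a_u,b_v]$ is a segment of length at most $(b_u-a_u)+(b_v-a_v)+m$. Replace the segments at the cyclic positions $u,u+1,\dots,v$ by this one segment. The result is a circuit with fewer segments and no greater weight, which is impossible. So the chosen circuit is separated, contradicting Step 1.

Every walk $i_1\to\dots\to i_n$ with $n\le\Lambda$ is therefore a path, and Step 3 applies to it. ∎

### 4.5 Bringing the Pieces Together

*Proof of Proposition 1.* Use Lemma 4 with $\delta/2$. On its event, $N^{-1-4/d}\le\Delta^2/(\theta^2N)$. Every $N^{-1-4/d}$-optimal run therefore has $\kappa\le C_\delta\Delta^2/N$. All jumps have size at least $\Delta$, so Lemma 3 gives
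$$q\le(K+1)^2\kappa/\Delta^2\le C_\delta/N.$$
By Lemma 2(a), $H\le C_\delta\sqrt N$ with probability at least $1-\delta/2$. Since $\Delta\le1$, inequality (4) gives $\operatorname{err}\le C_\delta N^{-1/2}$. ∎

*Proof of Proposition 2.* For each fixed $\delta$ and large $N$, the event of Lemma 4 implies $\kappa^*\le L^{1+6/d}N^{-1-4/d}$. Since $\delta$ is arbitrary, this bound holds with high probability.

Now work on the events of Lemmas 2(b) and 5. Take any run and put $x=\kappa N^{2/d}$. The error is at most one, so we may assume $x\le1$.

Take $\Lambda$ and $r$ as in Lemma 5. Cut the itinerary at every jump larger than $r$, and also after every $\Lambda$ steps. Each piece contains at most $J$ jumps, and each cut accounts for at most one more. By Lemma 3,
$$q\le(J+1)\Big(\frac1\Lambda+\frac{(K+1)^2\kappa}{r^2}\Big)\le L^C\Big(\frac1\Lambda+x\Lambda^{2/d}\Big).$$
Choose the admissible $\Lambda$ nearest to $\min\{N,x^{-d/(d+2)}\}$. This gives $q\le L^C(x^{d/(d+2)}+1/N)$. Finally, $\sqrt\kappa\le\sqrt x\le x^\gamma$, so (5) implies (1). ∎

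### 4.6 The Certificate is Tight

We join stretches of the demonstration on which the reward happens to deviate in the same direction.

*Proof of Proposition 3.* Let $\ell$ be an integer with $N^c\le\ell\le N^{1-c}$, to be chosen at the end. Put
$$p=\lfloor\ell/L^3\rfloor,\qquad r=\big(L^{10}/(N\ell)\big)^{1/d}.$$
Divide $[1,N]$ into at least $N/(2\ell)$ blocks. Each consists of a *head* of length $p$, a *body* of length $\ell$ and a *tail* of length $p$, with a gap of length $m$ after each of the three parts. All heads, bodies and tails have disjoint windows.

*Step 1: many bodies are biased.* Let $X=\sum_{i=1}^\ell g(z_i)$. By Lemma 2(a), $\mathbb EX^2\ge\sigma^2\ell/2$ and $\mathbb EX^4\le C\ell^2$. The Paley–Zygmund inequality gives a sign $\omega\in\{-1,1\}$ with $P(\omega X\ge\sigma\sqrt\ell/2)\ge c$.

Call a block *biased* if the sum of $\omega\tilde g_i$ over its body is at least $\sigma\sqrt\ell/3$. Blocks are biased independently, and by (3) each is biased with probability at least $c$. So, with high probability, at least $cN/\ell$ blocks are biased. We condition on the windows of the bodies and assume that this holds.

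*Step 2: every tail connects to a biased head.* In every head and every tail, take proxies for $\lfloor p/(m+1)\rfloor\ge c\ell/L^4$ indices spaced $m+1$ apart. They remain i.i.d. after the conditioning. The heads of the biased blocks contain $n\ge cN/L^4$ proxies in total.

Take the $Q\le Kr^{-d}$ cells of Assumption 3(b). Those with mass at least $1/(4Q)$ have total mass at least $1/4$. Reveal the $n$ head proxies one at a time. While the occupied cells have total mass below $1/8$, the next proxy occupies a new cell of mass at least $1/(4Q)$ with probability at least $1/8$. By comparison with a binomial variable, with high probability the occupied cells end up with mass at least
$$\min\{1/8,\ n/(64Q)\}\ge cL^6/\ell.$$
The proxies of a given tail then all miss these cells with probability at most $e^{-cL^2}$. By a union bound, with high probability every tail contains an index $b$ such that $\operatorname{dist}(s_b,s_a)\le r+4\zeta\le2r$ for some index $a$ in the head of a biased block.

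*Step 3: a biased periodic trajectory.* Choose one such connection from each biased block, and follow the connections until a block repeats. This gives a cyclic list of segments $[a_t,b_t]$ with gaps at most $2r$. Each segment leads from the head to the tail of a biased block, so its length is between $\ell$ and $2\ell$. By (3) and Lemma 2(b),
$$\sum_{i=a_t}^{b_t-1}\omega g(z_i)\ge\frac{\sigma\sqrt\ell}3-3-CL\sqrt{p+m}\ge\frac{\sigma\sqrt\ell}4.$$
Assumption 1 turns the list into a reachable periodic trajectory whose mean squared distance from the listed data points is at most $\kappa_0=4Kr^2/\ell$. Its average loss is thus at most $\kappa_0$. Its average of $\omega g$ is at least
$$\frac{\sigma}{8\sqrt\ell}-\sqrt{\kappa_0}\ge\frac{\sigma}{10\sqrt\ell}=:\eta .$$

*Step 4: a stationary policy.* Split this trajectory into simple loops by Lemma 1. Let loop $j$ make up a fraction $\lambda_j$ of the period, with loss $\kappa_j$ and with average $\eta_j$ of $\omega g$. Then $\sum_j\lambda_j\kappa_j\le\kappa_0$ and $\sum_j\lambda_j\eta_j\ge\eta$.

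We have $(\kappa_0N^{2/d})^\gamma\le L^C\eta$ and $N^{-1/2}\le C\eta$. So, for any $W\ge1$, inequality (1) shows that a loop with $\kappa_j>W\kappa_0$ satisfies
$$\eta_j\le L^C\eta\,(\kappa_j/\kappa_0)^\gamma\le L^C\eta\,W^{\gamma-1}\kappa_j/\kappa_0 .$$
Take $W$ to be a sufficiently large power of $L$, independent of $\ell$. Such loops then contribute at most $\eta/2$ to $\sum_j\lambda_j\eta_j$. Hence some loop has $\kappa_j\le W\kappa_0$ and $\eta_j\ge\eta/2$. By Lemma 1, a stationary deterministic policy follows it.

Finally, let $\ell$ be the least integer with $W\kappa_0\le N^{-\beta}$. Then $\ell=L^{O(1)}N^{(d\beta-2)/(d+2)}$. The exponent of $N$ lies in $(0,1)$, as required, and $\eta/2$ has the claimed size. ∎

## 5 Related Work

**Support Rewards** Wang et al. (2019) proposed rewarding the expert's support. Ciosek (2022) proved a total variation guarantee for this reward, and Smith et al. (2023) treated batch imitation under the average-reward criterion. Ciosek's proof shows that agreeing with a deterministic expert for many steps drives the learner to the stationary distribution. That step is unavailable here, since a learner can agree with a chaotic expert forever while sitting at a fixed point. Rajaraman et al. (2020) give minimax rates for tabular episodic imitation.

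**Distance Rewards** Rewards based on the distance to demonstrations are also used by Dadashi et al. (2021), whose reward changes as demonstrations are used up, and by Lyu et al. (2024). The closest study is by Dong et al. (2025). They compare the minimum-distance reward with optimal transport rewards, give a theoretical result on when it suffices for offline RL, and report that it fails on their online episodic benchmarks. We know of no earlier consistency theorem or sharp solver tolerance for the average-reward optimizer of a nearest-neighbor reward.

**Behavioral Cloning** Maran et al. (2023) bound the performance of cloned policies with continuous actions under regularity assumptions. Simchowitz et al. (2025) show that errors can compound exponentially in such problems. ILR uses the environment to close gaps, so lower bounds for purely offline learners do not apply to it.

**Stitching Trajectories** Joining recorded segments at nearby states is the idea behind video textures (Schödl et al., 2000), motion graphs (Kovar et al., 2002) and artificial trajectories in batch RL (Fonteneau et al., 2013). The graph $\Gamma_r$ is a motion graph. Deliberately replaying a long segment would also give the rate $N^{-1/2}$. Proposition 1 shows that a stationary reward with no time indices forces this behavior.

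**Close Returns** The scale $N^{-2/d}$ for closest approaches in mixing systems is known. See Barros et al. (2019) for two orbits, and Zhao (2023) and Kirsebom et al. (2025) for one orbit. Lemma 4 includes a short derivation because we also need the separation in time of the closest pair.

**Minimum Mean Cycles** Optimizing a long-run average often selects a periodic orbit. Contreras (2016) proved this for generic Lipschitz rewards over expanding maps. For complete graphs with independent weights, Mathieu and Wilson (2013) showed that the minimum mean cycle has bounded length with positive probability. Our proof of Proposition 4 adapts their first-moment count.

## 6 Examples

**A Chaotic Expert** Let $S=A=[0,1]$ and $T(s,a)=a$. Assumption 1 holds, because a gap can be closed by changing one action. For $0<\alpha\le1/2$, let the expert play $a=f(s)$, where
$$f(s)=\begin{cases}s/(1-\alpha),&s\le1-\alpha,\\(1-s)/\alpha,&s>1-\alpha.\end{cases}$$
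The uniform law is stationary, which gives Assumptions 3(a) and 3(b) with $d=1$. The successive branches of $f$ used by the expert are i.i.d., and $h$ of them determine the state to within $(1-\alpha)^h$. This gives Assumption 2.

For Assumption 3(c), let $x_1,\dots,x_k$ be independent and uniform. Restrict each $x_t$ to one linear branch of $f^{n_t}$. If this branch has length $l_t$, its slope is $\pm1/l_t$. Put $l=\prod_t l_t$. The affine map
$$(x_t)_t\mapsto\big(f^{n_t}(x_t)-x_{t+1}\big)_t\tag{6}$$
has determinant $\pm1/l-1$. So this choice of branches contributes at most $l/(1-l)$ to the density of the vector of gaps. The values of $l$ sum to one over all choices, and each is at most $1-\alpha$. The density is therefore at most $1/\alpha$, which gives Assumption 3(c).

**Linear-Gaussian Experts** Let $S=\mathbb R^d$ and $T(s,a)=Us+Va$, with $(U,V)$ controllable. The action space may have lower dimension than $S$. The expert plays $a_i=\Phi s_i+\xi_i$ with i.i.d. nondegenerate Gaussian noise, where $M=U+V\Phi$ has spectral radius $\lambda<1$.

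Given a cyclic sequence, let $\mathbf v_t$ be $T(w_t)$ minus the state of $w_{t+1}$. Add $x_t=\sum_{j\ge0}M^j\mathbf v_{t-1-j}$ to the state of $w_t$, and add $\Phi x_t$ to its action. This produces a periodic trajectory. Assumption 1 follows from $\sum_j\|M^j\|<\infty$ and controllability.

Truncating the moving-average representation of $s_i$ gives Assumption 2. The stationary law is a nondegenerate Gaussian, which gives Assumptions 3(a) and 3(b). For Assumption 3(c), condition on the noise within each of the $k$ pieces. The gaps are then an affine function of the $k$ independent starting states, with absolute determinant $|\det(I-M^{n_1+\dots+n_k})|\ge(1-\lambda)^d$. Their joint density is thus at most $C^k$.

**Nonlinear Stochastic Experts** Let $S=A=[0,1]^d$ and $T(s,a)=a$. Suppose that the expert's action density given the state is bounded above and below by positive constants. The lower bound lets the chain regenerate with constant probability at each step, which gives Assumption 2. The upper bound gives Assumption 3(a), and also Assumption 3(c) after conditioning on the starting states. Assumptions 1 and 3(b) hold as in the first example.

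This class contains the experts with i.i.d. actions of density $1$ and of density $1+N^{-1/2}(2a^{(1)}-1)$, where $a^{(1)}$ is the first coordinate. The laws of their datasets have bounded Kullback–Leibler divergence, while their values for $R(s,a)=a^{(1)}$ differ by $N^{-1/2}/6$. By the standard two-point argument, no learner improves on the rate in Proposition 1.

**Failure with Independent Samples**

*Proof of Proposition 4.* Put $u=\delta/40$, and choose $\alpha\le1/2$ with $2\alpha\log(2/\delta)\le u/10$. Use the chaotic expert and $R(s,a)=s$, so that the expert's value is $1/2$. The data are now $z_i=(s_i,f(s_i))$ with independent uniform $s_i$.

Give the edge $i\to j$ the cost $(f(s_i)-s_j)^2$. Call a simple cycle of indices, possibly of length one, *cheap* if its mean cost is at most $u^2/N^2$.

Fix a cycle of length $k$ and use (6) with all $n_t=1$. If one of its states lies in the right-hand branch, then $l\le\alpha\le1/2$. These choices of branches contribute at most $2$ in total to the density of the gaps. A ball of radius $\sqrt k\,u/N$ in $\mathbb R^k$ has volume at most $(5u/N)^k$, and there are at most $N^k$ cycles of length $k$. So the probability that some cheap cycle uses the right-hand branch is at most
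$$2\sum_{k\ge1}(5u)^k\le20u=\delta/2 .$$
Also, $s_{\min}=\min_i s_i\le\log(2/\delta)/N$ with probability at least $1-\delta/2$. Assume that this holds and that no cheap cycle uses the right-hand branch.

The policy that always plays $s_{\min}$ has loss at most $(2\alpha s_{\min})^2\le u^2/(100N^2)$. For large $N$, every $N^{-3}$-optimal run therefore has $\kappa\le u^2/(50N^2)$. As in Lemma 3, $|f(s_{i_t})-s_{i_{t+1}}|\le e_t+e_{t+1}$. So the itinerary has upper mean cost at most $4\kappa\le0.08\,u^2/N^2$.

Any initial part of the itinerary decomposes into simple cycles and a path with fewer than $N$ edges. Cycles that are not cheap thus take up an asymptotic fraction of at most $0.08$ of the time. A cheap cycle lies in the left-hand branch, so its signed gaps $f(s_i)-s_j$ sum to $\frac\alpha{1-\alpha}$ times the sum of its states. Its mean state is therefore at most $u/(\alpha N)$.

For large $N$, the run's upper average reward is at most $0.08+u/(\alpha N)+\sqrt\kappa\le1/10$. Its error is at least $2/5$. ∎

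## 7 Conclusions

In noiseless continuous environments, one RL call on the nearest-neighbor reward imitates the mixing experts considered here at the rate $N^{-1/2}$. It works because the optimizer is forced to replay long pieces of the demonstration. This mechanism can break down with independent samples, and it requires a solver whose accuracy improves polynomially with $N$, at an exponent that we have identified.

The guarantees hold for each fixed Lipschitz reward and are not total variation bounds. They do not bound the solver's running time. They also do not cover noisy dynamics, periodic gaits or experts that stand still, and we do not claim that standard locomotion benchmarks satisfy our assumptions.

## A Additional Proofs

*Proof of Lemma 1.* If a state occurs twice in a period, split the period at the two occurrences into two shorter closed trajectories. Repeating this yields simple loops, all of them reachable. For each loop, take a shortest trajectory from the initial state to a state of the loop. It repeats no state and meets the loop only at its end. The actions along this trajectory and along the loop therefore define a stationary policy on finitely many states. Extend it by a constant action elsewhere. ∎

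*Proof of Lemma 2.* (a) Let $g_{j,i}=\mathbb E[g(z_i)\mid\xi_{i-j},\dots,\xi_{i+j}]$ and $g_{-1,i}=0$. Since $R$ is $1$-Lipschitz with values in $[0,1]$, Assumption 2 gives
$$\|g(z_i)-g_{j,i}\|_4\le2\big\|R(z_i)-R(F_j(\xi_{i-j},\dots,\xi_{i+j}))\big\|_4\le Ce^{-j/(4K)}.$$
The variables $g_{j,0}$ and $g_{j,i}$ are independent for $i>2j$. So the covariances of the sequence $g(z_i)$ decay exponentially, and $\sigma^2$ exists.

Write $g(z_i)=\sum_{j\ge0}X_{j,i}$ with $X_{j,i}=g_{j,i}-g_{j-1,i}$. For fixed $j$, these variables are centered and i.i.d. along each residue class modulo $2j+1$, and $\|X_{j,i}\|_4\le Ce^{-j/(4K)}$. A sum of at most $n$ of them from one class has fourth moment at most $3n^2\|X_{j,0}\|_4^4$. Doob's inequality and the triangle inequality then bound the norm in (a) by
$$C\sqrt n\sum_{j\ge0}(2j+1)e^{-j/(4K)}\le C\sqrt n.$$

(b) Split $I$ into residue classes modulo $m+1$. Within a class, the $\tilde g_i$ are independent, centered and bounded by one. By Hoeffding's inequality, a class of size $n'$ has absolute sum at most $4\sqrt{n'L}$, except with probability $2N^{-8}$. Take a union bound over all intervals and classes. By Cauchy–Schwarz, with high probability every interval satisfies
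$$\Big|\sum_{i\in I}\tilde g_i\Big|\le4\sqrt{(m+1)|I|L}\le CL\sqrt{|I|}.$$
By (3), replacing $\tilde g_i$ with $g(z_i)$ changes the sum by at most $3$. ∎
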